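# Steady Primal-Dual Strategies for Dynamic MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fast-PD algorithm of Komodakis, Tziritas and Paragios relates the primal-dual gap to the number of augmenting paths in one iteration. We ask whether a gap can pay for a whole sequence of MRFs, and for the changes of label as well as the augmentations. We give an augmenting-path algorithm, Steady-PD, for which it does. Consider k-label MRFs on a fixed graph, with nonnegative potentials and positive optimal energies, chosen independently of the algorithm's random bits. At every frame the algorithm attains the Fast-PD approximation factor in expectation, up to a factor 1+ε. Suppose that the pairwise potentials stay fixed and the singleton potentials only increase, by arbitrary amounts. Then the average node is relabeled O(ε⁻² log k) times in expectation while the optimum of an associated Potts energy at most doubles. This bound depends neither on the graph nor on the number of frames. Its dependence on k is optimal for every fixed approximation factor. Other changes of the potentials are charged in proportion to their size. For two labels and increasing singleton potentials, we also give a deterministic rule with optimal dependence on ε.

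**Key-words:** Dynamic Markov Random Fields, Fast-PD, primal-dual gap, graph cuts, recourse

## 1 Introduction

A dynamic MRF is a sequence of labeling problems, called *frames*, on one graph with n nodes and m edges. Each node p takes one of k ≥ 2 labels, and frame t = 1, …, T has the energy

$$E_t(x)=\sum_p c^t_p(x_p)+\sum_{pq}w^t_{pq}\,d(x_p,x_q). \tag{1}$$

All terms are nonnegative, and d(a,b) = 0 exactly when a = b. The labeling xᵗ must be output before frame t+1 is seen.

Fast-PD [9] solves each frame within the factor f = 2d_max/d_min of the optimum OPT_t, where d_max and d_min are the extreme nonzero values of d. It starts from the primal and dual solutions of the preceding frame. Its speed is explained by Theorem 4 of [9], which states that the primal-dual gap approximately bounds the number of augmentations in each later iteration. That theorem suggests two questions:

- Can one gap bound the *total* number of augmentations, over all later iterations and frames?
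- Can it also bound the motion of the *primal* solution, that is, the number R of pairs (p,t) with $x^t_p\ne x^{t-1}_p$?

The second question concerns flicker. It is nontrivial even when evidence only accumulates, as when observations of a still scene are summed or labels are ruled out. A single large increase can ruin the current labeling without changing the optimal energy. So it is not enough to recompute whenever the optimum has grown.

To state the answers, put $W^t_{pq}=w^t_{pq}d_{\max}$ and

$$B_t=\min_z\Big\{\sum_p c^t_p(z_p)+2\sum_{pq}W^t_{pq}[z_p\ne z_q]\Big\}. \tag{2}$$

Then OPT_t ≤ B_t ≤ f·OPT_t. Define the *drift* of frame t by

$$\delta_t=\sum_{p,a}\big[c^{t-1}_p(a)-c^t_p(a)\big]^+ +\sum_{pq}\big|W^t_{pq}-W^{t-1}_{pq}\big|. \tag{3}$$

Increases of singleton potentials do not count as drift. A sequence with zero drift is called *accumulating*.

**Few relabelings.** Our main result is the following.

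**Theorem 1.** *For 0 < ε ≤ 1/2 there is a randomized online algorithm with the following property, whose time per frame is polynomial in the frame size and 1/ε. On every sequence fixed in advance with all B_t > 0,*

$$\mathbb E\,E_t(x^t)\le(1+\varepsilon)B_t\le(1+\varepsilon)f\cdot \mathrm{OPT}_t\quad\text{for every }t,$$

$$\mathbb E\,R= O\Big(\frac{n\log k}{\varepsilon^2}\Big)\Big(1+\Big[\ln\frac{B_T}{B_1}\Big]^+ +\sum_{t\ge2}\frac{\delta_t}{B_t}\Big).$$

**Few augmentations.** Theorem 1 follows from a bound for integer data in which one gap controls both R and the total number of augmenting paths (Theorem 3). The amortized cost is O(k/ε) paths per unit of perturbation. The flow pushed by Fast-PD obeys no such bound, even on three nodes (Proposition 1).

**Two labels, and optimality.** For k = 2 and accumulating sequences, one biased graph cut per frame gives the factor 1+ε deterministically, with O(n/ε) relabelings per doubling of the optimum (Theorem 4). Both this bound and the factor n log k in Theorem 1 are necessary (Theorem 5).

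Flow reuse was developed for binary MRFs in [7] and for expansion moves in [9, 1]. These works address speed rather than relabelings. Our measure of stability is the one used in consistent clustering [10].

Following the near-optimal fractional labelings of an accumulating sequence is an instance of nested convex body chasing in ℓ₁. General algorithms for that problem must lose a factor of order at least the square root of the dimension [4], which is nk here. Chasing positive bodies [2] loses only a logarithm, but it concerns packing and covering constraints with a permitted violation, and pairwise terms are not of that form. The networked algorithm of [11] uses smooth costs, strongly convex node costs and predictions. We know of no published relabeling bound for (1) that is independent of the graph size and of the size of the increases.

Section 2 reviews Fast-PD. Section 3 describes Steady-PD, and Section 4 analyzes its efficiency. Section 5 treats two labels and the lower bounds, and Section 6 concludes. Two proofs are deferred to Appendices A and B.

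## 2 Warm-started primal-dual algorithms

Fast-PD keeps *balance variables* $y_{pq}(a)=-y_{qp}(a)$ and *heights* $h_p(a)=c_p(a)+\sum_q y_{pq}(a)$. When it stops, three conditions hold:

$$h_p(x_p)=\min_a h_p(a),\qquad y_{pq}(x_p)+y_{qp}(x_q)=w_{pq}d(x_p,x_q),\qquad y_{pq}(a)+y_{qp}(b)\le 2W_{pq}. \tag{4}$$

For every labeling z they give $E(x)=\sum_p h_p(x_p)\le\sum_p h_p(z_p)$, and hence E(x) ≤ B. Thus (2) is the bound that these conditions certify.

An iteration for label a first corrects the variables y(a) that are incompatible with the current labeling. It then solves a max-flow problem. The corrections can make the same flow necessary again and again.

**Proposition 1.** *For every integer M ≥ 4 there is an accumulating sequence of integer Potts MRFs, with three nodes and three labels, such that OPT_t = 9M+3t and the potentials increase by a total of 9 per frame. In every frame after the first, dynamic Fast-PD relabels every node and pushes at least 3M−4 units of flow.*

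The proof is in Appendix B. Over M frames the optimum grows by less than a third. Yet each node changes label M−1 times, and the total flow is Ω(M²).

## 3 Steady primal-dual MRF optimization

Until Section 4.1, all $c^t_p(a)$ and $W^t_{pq}$ are integers. Fix parameters

$$0<\varepsilon\le 1/10,\qquad 0<\eta\le\varepsilon/8,\qquad \beta=1+\eta .$$

Steady-PD maintains the following integers:

- working weights $W_{pq}$, and balance variables with $|y_{pq}(a)|\le W_{pq}$;
- working potentials $\tilde c_p(a)\ge0$, which define the heights $h_p(a)=\tilde c_p(a)+\sum_q y_{pq}(a)$;
- a *target height* $H_p$ for each node, which defines the *depths* $u_p(a)=H_p-h_p(a)$;
- a *level* $v_p(a)$ for each node and label.

The target height takes the place of Fast-PD's $h_p(x_p)$. The levels define a fractional primal solution and its *coverage*,

$$\pi_p(a)=\beta^{v_p(a)}/k,\qquad s_p=\sum_a\pi_p(a).$$

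Primal and dual variables are tied by two invariants:

$$|u_p(a)-v_p(a)|\le1, \tag{5}$$

$$v_p(a)>v_q(a)\ \Longrightarrow\ y_{pq}(a)=W_{pq}\quad\text{for every edge }pq. \tag{6}$$

We start from a dummy frame 0, with zero singleton potentials and the weights of frame 1. There c̃, y, H and v are all zero, so s_p = 1.

Whenever a depth is about to rise or fall by one, a call to UP or DOWN absorbs the change (Fig. 1). The tests in these routines use the depths before the pending change. A call searches from a single node. It either augments one simple path, possibly empty, or shifts the level of the whole search tree. This is the usual alternative in primal-dual methods for convex MRFs [8]. Here the slack in (5) prevents a shift from being undone at once.

```
An edge qr is admissible for a if v_q(a) = v_r(a) and y_qr(a) < W_qr.

UP(p,a):    S ← nodes reachable from p along admissible edges
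            if some q in S has u_q(a) ≤ v_q(a):
                add 1 to y(a) along an admissible path from p to q
            else: add 1 to v(a) on S

DOWN(p,a):  S ← nodes that can reach p along admissible edges
            if some q in S has u_q(a) ≥ v_q(a):
                add 1 to y(a) along an admissible path from q to p
            else: subtract 1 from v(a) on S

SETTLE:     apply these rules, one at a time, until none applies
  R1  s_p < 1−ε, or (H_p < 0 and s_p < 2):  H_p += 1, with UP(p,a) for all a
  R2  s_p > 4, or (H_p > 0 and s_p > 1+ε):  H_p −= 1, with DOWN(p,a) for all a
  R3  c̃_p(a) < c^t_p(a) and π_p(a) > ε/k:   c̃_p(a) += 1, with DOWN(p,a)

FRAME(t):   SETTLE
            while a forced update applies: perform one, then SETTLE
            output x^t as in (7)
```

*Fig. 1: Steady-PD. All choices follow a fixed deterministic order.*

There are two kinds of *forced update*.

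1. If $\tilde c_p(a)>c^t_p(a)$, decrease $\tilde c_p(a)$ by one, with a call to UP(p,a).
2. If $W_{pq}\ne W^t_{pq}$, move $W_{pq}$ one unit toward $W^t_{pq}$. For each label a that requires it, move $y_{pq}(a)$ by one to restore $|y_{pq}(a)|\le W_{pq}$ and (6). This lowers the depth at one endpoint and raises it at the other. Treat both changes as pending, and absorb them by DOWN and then UP.

Frame t makes at most δ_t forced updates, and it ends with W = Wᵗ and c̃ ≤ cᵗ.

Labelings are obtained by exponential clocks [5], a variant of the rounding in [6]. Independent Exp(1) variables ξ_a are drawn once, and every frame outputs

$$x^t_p=\arg\min_a\ \xi_a/\hat\pi_p(a),\qquad \hat\pi_p(a)=[\pi_p(a)-\varepsilon/k]^+ . \tag{7}$$

Nothing else in the algorithm depends on ξ.

The analysis uses four quantities:

$$P=\frac1{k\eta}\sum_{p,a}\beta^{u_p(a)},\qquad Q=\sum_{p,a}|u_p(a)-v_p(a)|\,\pi_p(a),$$

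$$\Phi=\sum_pH_p-P,\qquad \Psi=\sum_p\min(H_p,3H_p)-P\ \le\ \Phi .$$

Here Φ and Ψ are smoothed dual costs, and Q is credit saved for future level shifts. Exponential weights, and a slack between lower and upper coverage bounds, are familiar from online packing and covering [2]. The next lemma shows that they can be used with pairwise terms at no loss depending on the graph. The *mass* of a call at (p,a) is the value of π_p(a) just before the call.

**Lemma 1.** *A call of mass θ, together with its pending change, preserves (5), (6) and |y| ≤ W. UP increases P by at most βθ, and DOWN decreases P by at least β⁻²θ. In both cases,*

$$\|\Delta\pi\|_1+\eta\,\Delta Q\le\eta\beta\theta. \tag{8}$$

*Proof.* Omit the label, and let ℓ = v_p. Every node of S has level ℓ, and hence π = θ.

Suppose that UP augments a path to q. Only edges within level ℓ change, so (6) is unaffected. The net effect on the depths is that u_q rises by one, from ℓ−1 or ℓ. So (5) holds, π is unchanged, and ΔQ ≤ θ.

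Otherwise u = ℓ+1 throughout S. Every edge from S to a node outside S of level at most ℓ is saturated, by the definition of S or by (6). Raising S therefore preserves (6). It also makes u = v on S, after which u_p rises from ℓ+1 to ℓ+2. So (5) holds, ‖Δπ‖₁ = ηθ|S|, and ΔQ = −θ|S|+βθ. This gives (8).

In either case exactly one depth rises, from a value j ≤ ℓ+1. Hence ΔP = βʲ/k ≤ βθ.

DOWN preserves the invariants by symmetry. If it augments, then π is unchanged and ΔQ ≤ θ. If it shifts S, then ‖Δπ‖₁ = (1−1/β)θ|S| ≤ ηθ|S| and ΔQ = −θ|S|+θ/β. Exactly one depth falls, from a value j ≥ ℓ−1, so P falls by βʲ⁻¹/k ≥ β⁻²θ. □

**Lemma 2.** *Let B̃ be the value of (2) for the working data c̃ and W. Then*

$$\Psi\le\Phi\le\tilde B+2n\ln k/\eta-n .$$

*Proof.* Let z attain B̃. An edge contributes $y_{pq}(z_p)-y_{pq}(z_q)\le2W_{pq}[z_p\ne z_q]$ to $\sum_ph_p(z_p)$, so this sum is at most B̃. Keeping only the terms of P with a = z_p gives

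$$\Phi\le\tilde B+n\max_{u\in\mathbb R}\Big(u-\frac{\beta^u}{k\eta}\Big)=\tilde B+n\,\frac{\ln(k\eta/\ln\beta)-1}{\ln\beta}.$$

Since η/(1+η) ≤ ln β ≤ η, the last fraction is at most (ln k+η−1)/ln β ≤ 2 ln k/η−1. □

We show in Section 4 that SETTLE terminates. The output then has the following quality, as proved in Appendix A.

**Theorem 2.** *For integer data fixed in advance, every frame satisfies*

$$\mathbb E\Big[\sum_pc^t_p(x^t_p)+\sum_{pq}W^t_{pq}[x^t_p\ne x^t_q]\Big]\le(1+4\varepsilon)B_t+\frac{9n\ln k}{\eta}.$$

*The left side is an upper bound on* $\mathbb E\,E_t(x^t)$.

## 4 Efficiency of Steady-PD

Let Ψ_t be the value of Ψ after frame t, and define the *primal-dual gap*

$$G_t=B_t+2n\ln k/\eta-\Psi_t .$$

Lemma 2 gives G_t ≥ n. Initially B₀ = 0 and Ψ₀ = −n/η, so G₀ ≤ 4n ln k/η.

**Theorem 3.** *For integer data fixed in advance and 0 ≤ r < T, put*

$$\Gamma=G_r+(B_T-B_r)+10\sum_{r<t\le T}\delta_t .$$

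*During frames r+1, …, T, Steady-PD makes at most 2kΓ/ε calls, each with at most one augmenting path. The expected number of relabelings in these frames is at most 4ηΓ/ε.*

*Proof.* We first show that each rule raises Ψ enough to pay for its calls. An application of R1 or R2 makes k calls, of total mass s = s_p. Lemma 1 gives the following bounds.

| Rule | Sign of H_p | Known about s | Lower bound on ΔΨ |
|---|---|---|---|
| R1 | H_p ≥ 0 | s < 1−ε | 1−βs ≥ ε−η |
| R1 | H_p < 0 | s < 2 | 3−βs ≥ 0.9 |
| R2 | H_p > 0 | s > 1+ε | β⁻²s−1 ≥ s(ε/(1+ε)−2η) |
| R2 | H_p ≤ 0 | s > 4 | β⁻²s−3 ≥ s(1/4−2η) |

In every row, ΔΨ ≥ (ε/2)·max(1,s). Rule R3 makes one call of mass θ > ε/k, and gives ΔΨ ≥ θ/2. Thus every application of a rule satisfies

$$\text{number of calls}\le\frac{2k}\varepsilon\,\Delta\Psi,\qquad \text{total mass}\le\frac2\varepsilon\,\Delta\Psi. \tag{9}$$

During SETTLE the working potentials are bounded, so Ψ is bounded above by Lemma 2. By (9), each rule raises Ψ by at least ε/(2k). Hence SETTLE terminates.

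A forced update starts from a state in which all s_p ≤ 4, and it makes at most 2k calls. Since DOWN never raises a level, their total mass is at most 8. So the update lowers Ψ by at most 8β < 9.

Let $D=\sum_{r<t\le T}\delta_t$. The total gain in Ψ due to the rules is at most

$$\Psi_T-\Psi_r+9D=G_r-G_T+B_T-B_r+9D\le\Gamma-n-D .$$

This gain is nonnegative, so Γ ≥ n. By (9), the number of calls is at most (2k/ε)(Γ−D)+2kD ≤ 2kΓ/ε. Their total mass is at most (2/ε)(Γ−D)+8D ≤ 2Γ/ε.

After frame r we have Q ≤ Σ_p s_p ≤ 4n, and Q is never negative. Summing (8), the total ℓ₁ movement of π is at most

$$\eta\,(2\beta\Gamma/\varepsilon+4n)\le2.5\,\eta\Gamma/\varepsilon .$$

Truncation does not increase movement, and each output has $\sum_a\hat\pi_p(a)\ge1-2\varepsilon\ge0.8$. By Lemma A.1, the expected number of relabelings is at most the movement divided by 0.8. This is less than 4ηΓ/ε. □

The growth B_T−B_r is at most twice the total absolute change of c and W. So, after the initial gap has been paid, a unit of perturbation costs O(k/ε) augmentations. Increases of singleton potentials are charged only through their effect on B_T, however large or numerous they are.

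### 4.1 Removing the additive error

We now choose the unit of energy so that the additive term in Theorem 2 becomes negligible.

*Proof of Theorem 1.* We prove the factor 1+5ε for ε ≤ 1/10. Rescaling ε then gives the statement.

Problem (2) is a uniform labeling problem. Its standard linear relaxation has integrality gap at most 2 [6]. We can therefore compute, deterministically and in polynomial time, a number Λ_t with B_t/2 ≤ Λ_t ≤ B_t.

*Phases.* A phase that starts at frame r sets Λ = Λ_r. It includes the following frames t for as long as

$$\Lambda/4\le\Lambda_t\le4\Lambda\qquad\text{and}\qquad\delta_{r+1}+\dots+\delta_t\le\Lambda. \tag{10}$$

The first frame that violates (10) starts a new phase. Within a phase, Λ/4 ≤ B_t ≤ 8Λ. Put

$$N=n\ln k+m,\qquad \eta=\frac{\varepsilon\, n\ln k}{8N},\qquad \sigma=\frac{\varepsilon^2\Lambda}{300N}.$$

Divide c and W by σ, and round each entry lazily. That is, start with a nearest integer, keep it until the true value is more than 1 away, and then reset it to a nearest integer. Between two resets the true value has a net change ρ with |ρ| > 1/2. The integer moves in the same direction, by at most |ρ|+1 ≤ 3|ρ|. So the rounded sequence has total drift at most 3Λ/σ. Run Steady-PD afresh on this sequence.

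*Quality.* Rounding changes each entry by at most 1. Theorem 2 therefore gives

$$\mathbb E\,E_t(x^t)\le\sigma\Big[(1+4\varepsilon)\Big(\frac{B_t}\sigma+n+2m\Big)+\frac{72N}\varepsilon+n+m\Big]\le(1+4\varepsilon)B_t+\frac{73\sigma N}\varepsilon\le(1+5\varepsilon)B_t .$$

*Cost of a phase.* Apply Theorem 3 from the dummy frame. We have

$$\Gamma\le32N/\varepsilon+(8\Lambda/\sigma+n+2m)+30\Lambda/\sigma=O(N/\varepsilon^2).$$

The whole phase thus makes O(kN/ε³) calls, which gives the time bound. Its expected number of relabelings is O(ε⁻²n log k). The restart adds at most n.

*Number of phases.* Suppose that frame t violates the first condition in (10). Then B_t and B_r differ by a factor greater than 2. Since B_{t−1} ≤ B_t+2δ_t for every t,

$$\sum_{t\ge2}\Big|\ln\frac{B_t}{B_{t-1}}\Big|=\ln\frac{B_T}{B_1}+2\sum_{t\ge2}\Big[\ln\frac{B_{t-1}}{B_t}\Big]^+\le\ln\frac{B_T}{B_1}+4\sum_{t\ge2}\frac{\delta_t}{B_t}.$$

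Each such phase accounts for at least ln 2 of the left side.

If frame t violates only the second condition, then B_j ≤ 8Λ for r < j ≤ t. Hence $\sum_{r<j\le t}\delta_j/B_j>1/8$. The intervals (r,t] of different phases are disjoint, so there are $O(1+[\ln(B_T/B_1)]^++\sum_t\delta_t/B_t)$ phases. □

## 5 Binary MRFs and lower bounds

For two labels, the familiar heuristic of favoring the previous labeling is enough. Its guarantee is deterministic, so it also holds when a user adds scribbles in response to the output.

**Theorem 4.** *Let k = 2, let the sequence be accumulating, and let μ > 0. Let x¹ be optimal. For t ≥ 2, let xᵗ minimize E_t plus μ times the Hamming distance to xᵗ⁻¹, which takes one graph cut. Then*

$$E_t(x^t)\le \mathrm{OPT}_t+\mu n,\qquad R\le n+\frac{\mathrm{OPT}_T-\mathrm{OPT}_1}\mu .$$

*Proof.* The first bound is immediate. For the second, identify a labeling with the set S of nodes that take the first label, and write S_t for xᵗ. Each E_t is submodular. Fix t ≥ 2, and for an energy E define

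$$V^\pm(E)=\min_S\{E(S)\pm\mu|S|\},\qquad V(E)=\min_S\{E(S)+\mu|S\triangle S_{t-1}|\}.$$

By the choice of S_{t−1} and the triangle inequality, V(E_{t−1}) = E_{t−1}(S_{t−1}).

For submodular E, the smallest minimizers of these three problems satisfy S⁺ ⊆ S ⊆ S⁻. Indeed, up to a constant, the middle problem adds μ or −μ for each node of S. Adding nonnegative node costs to a submodular function can only shrink its smallest minimizer [12].

Write E_t(S)−E_{t−1}(S) = α(S)+γ(Sᶜ), where α and γ are sums of nonnegative node weights. Interpolate linearly from E_{t−1} to E_t. The three minimum values are piecewise linear along this path. Away from their breakpoints, the slope of V is

$$\alpha(S)+\gamma(S^c)\le\alpha(S^-)+\gamma((S^+)^c),$$

which is at most the sum of the slopes of V⁻ and V⁺. Integrating, with U = V⁺+V⁻, gives

$$E_t(S_t)+\mu|S_t\triangle S_{t-1}|-E_{t-1}(S_{t-1})\le U(E_t)-U(E_{t-1}).$$

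Now sum over t. We have U(E_T) ≤ 2·OPT_T and U(E₁) ≥ 2·OPT₁−μn. Also E_T(S_T) ≥ OPT_T and E₁(S₁) = OPT₁. Hence μR ≤ OPT_T−OPT₁+μn. □

If OPT₁ > 0, take μ = ε·OPT₁/n with ε ≤ 1, and restart whenever the optimum has doubled. This gives the factor 1+ε with O(n/ε) relabelings per doubling.

The lower bounds hold on every graph. The first adapts the classical argument for uniform task systems [3].

**Theorem 5.** *Fix any graph and any pairwise potentials. Suppose that an online algorithm satisfies* $\mathbb E\,E_t(x^t)\le\rho\cdot\mathrm{OPT}_t$ *on all accumulating sequences with OPT₁ > 0.*

*(i) For every integer j ≥ 1, some such sequence has B_T/B₁ = OPT_T/OPT₁ = (6ρ)ʲ and* $\mathbb E R\ge jn\lfloor\log_2k\rfloor/4$.

*(ii) If k = 2 and ρ = 1+ε, then for every T some such sequence has OPT_T/OPT₁ = (1+4ε)ᵀ⁻¹ and* $\mathbb E R\ge(T-1)n/2$.

*Proof.* All nodes receive the same singleton potentials. So B_t = OPT_t, and both equal n times the smallest potential.

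(i) Let K = 6ρ. Use $2^{\lfloor\log_2k\rfloor}$ labels, and give all other labels the cost Kʲ throughout. Round i = 0, …, j−1 begins with all used labels at cost Kⁱ. Call the labels of that cost *cheap*. In each of ⌊log₂k⌋ frames, raise a uniformly random half of the cheap labels to Kⁱ⁺¹. One further frame raises the last cheap label.

While a cheap label exists, the guarantee allows at most n/6 nodes, in expectation, to hold labels that are not cheap. Each halving therefore raises the current labels of at least 5n/12 nodes in expectation. At least 5n/12−n/6 = n/4 of them must be relabeled. Summing over the halvings and fixing a worst outcome of the random choices proves (i).

(ii) In frame t, give the two labels the costs (1+4ε)ᵗ and (1+4ε)ᵗ⁺¹, alternating which one is cheaper. No cost ever decreases. In each frame at least 3n/4 nodes hold the cheaper label in expectation. So at least n/2 nodes change label between consecutive frames, in expectation. □

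## 6 Conclusions

A suitably smoothed primal-dual gap pays for all the augmentations and all the relabelings in a sequence of MRFs. For accumulating evidence, this gives the Fast-PD factor, up to 1+ε and in expectation, with O(ε⁻² log k) relabelings of the average node per doubling of B_t. The dependence on k cannot be improved.

Two questions remain for k ≥ 3. We do not know the best dependence on ε. Nor do we know whether a deterministic algorithm can attain the same factor with a per-node relabeling bound independent of n.

## Appendix A: Proof of Theorem 2 about the quality of Steady-PD's solutions

We need a standard property of exponential clocks [5], in a form that allows unnormalized vectors.

**Lemma A.1.** *For a nonzero vector g ≥ 0, let X(g) = argmin_a ξ_a/g_a. Then Pr[X(g) = a] = g_a/‖g‖₁. For two such vectors,*

$$\Pr[X(g)\ne X(g')]\le\frac{\|g-g'\|_1}{\sum_b\max(g_b,g'_b)} .$$

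*Proof.* The first statement is the law of the minimum of independent exponential variables. If g_a and g′_a are positive, both vectors select a exactly when ξ_b > ξ_a·max(g_b/g_a, g′_b/g′_a) for all b ≠ a. This event has probability

$$\frac1{\sum_b\max(g_b/g_a,\ g'_b/g'_a)}\ge\frac{\min(g_a,g'_a)}{\sum_b\max(g_b,g'_b)} .$$

Sum over a and take the complement. □

*Proof of Theorem 2.* Consider the state at the end of frame t. Since R1 does not apply, ‖π̂_p‖₁ ≥ 1−2ε. Since R3 does not apply, $\tilde c_p(a)=c^t_p(a)$ wherever π̂_p(a) > 0. By Lemma A.1, the expectation in the theorem is at most C/(1−2ε), where

$$C=\sum_{p,a}\tilde c_p(a)\pi_p(a)+\sum_{pq}W_{pq}\|\pi_p-\pi_q\|_1 .$$

By (6), $W_{pq}|\pi_p(a)-\pi_q(a)|=y_{pq}(a)(\pi_p(a)-\pi_q(a))$. Therefore

$$C=\sum_{p,a}h_p(a)\pi_p(a)=\sum_pH_ps_p-\sum_{p,a}u_p(a)\pi_p(a).$$

If H_p > 0 then s_p ≤ 1+ε, and if H_p < 0 then s_p ≥ 2. So H_p s_p ≤ (1+ε)H_p for every p. Substituting Σ_p H_p = Φ+P gives

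$$C\le(1+\varepsilon)\Phi+\frac1k\sum_{p,a}\Big(\frac{(1+\varepsilon)\beta^{u_p(a)}}\eta-u_p(a)\,\beta^{v_p(a)}\Big).$$

Consider one summand, and put z = 2/η−v. By (5), the summand is at most

$$\beta^v\Big(\frac{(1+\varepsilon)\beta}\eta+1-v\Big)\le\beta^v z=\beta^{2/\eta}\,z\beta^{-z}\le\frac{e^2}{e\ln\beta}\le\frac3\eta .$$

Lemma 2 now gives C ≤ (1+ε)(B_t+2n ln k/η)+3n/η. Divide by 1−2ε. For ε ≤ 1/10, the coefficient of B_t is at most 1+4ε. The remaining terms are at most (2.75 ln k+3.75)n/η ≤ 9n ln k/η. □

## Appendix B: Proof of Proposition 1 about repeated augmentations in Fast-PD

Take a triangle with nodes 1, 2, 3, labels 1, 2, 3, and Potts weights 5M. Let a_t = 1 for odd t and a_t = 2 for even t. Put

$$c^t_p(a)=9M\,[p=a]+t+\begin{cases}0&a=a_t,\\1&a=3-a_t,\\2&a=3.\end{cases}$$

No potential decreases, and the total increase is 9 per frame.

The constant labeling a_t has energy 9M+3t, and the other two constant labelings cost 3 and 6 more. A nonconstant labeling cuts at least two edges, so it costs at least 10M+3t > 9M+3t+3. Fast-PD computes optimal expansions for a metric [9, Theorem 3]. It therefore ends frame t at the constant labeling a_t. For t ≥ 2 its labeling is constant throughout the frame, and switches once, from a_{t−1} to a_t.

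We use the following facts about Fast-PD with a metric [9, Fig. 5, Section 3 and Lemma B.2]. While all nodes have label a, the variables y(a) do not change. For b ≠ a, the variable y_pq(b) is corrected only if it lies outside the window

$$|y_{pq}(b)-y_{pq}(a)|\le5M .$$

After the max-flow for b it lies in this window, and no correction follows. The initialization of a new frame leaves y unchanged, because the weights are fixed.

Consider the end of a frame with label a. At node a, the first condition in (4) gives, for each b ≠ a,

$$\sum_{q\ne a}\big(y_{aq}(b)-y_{aq}(a)\big)\ge9M-2 .$$

Each of the two terms is at most 5M, so both lie in I = [4M−2, 5M]. Write Y(b) = y₁₂(b). Then:

- after an odd frame, Y(2)−Y(1) and Y(3)−Y(1) lie in I;
- after an even frame, Y(2)−Y(1) and Y(2)−Y(3) lie in I.

Thus Y(3)−Y(1) is alternately at least 4M−2 and at most M+2. It changes by at least 3M−4 in each frame t ≥ 2. Moreover, |Y(3)−Y(a_t)| ≤ M+2 when that frame begins.

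Suppose that fewer than 3M−4 units of flow cross edge 12 during frame t. Before the switch, all values Y(b) remain in the window of a_{t−1}, so none is corrected. At the switch, |Y(1)−Y(2)| ≤ 5M and

$$|Y(3)-Y(a_t)|<(M+2)+(3M-4)<5M .$$

All values therefore lie in the new window as well, and none is corrected afterwards. The entire change of Y(3)−Y(1) must then come from flow across the edge, which is a contradiction. □
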